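\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[mathscr]{eucal}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ge}{\boldsymbol{\mathscr{G}}}
\newcommand{\Xe}{\boldsymbol{\mathscr{X}}}
\newcommand{\F}{\textup{F}}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{A Variance-Based Proof of the Guarantee for\\ Sampled Tensor Ring Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of Malik and Becker's relative-error guarantee for the sampled least squares problems in tensor ring (TR) decomposition.
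Their sampling probabilities are proportional to the squared column norms of a projector that fixes the design matrix.
Given this fact, one variance calculation and one application of Markov's inequality prove the theorem.
The argument needs no matrix concentration inequality and imports no result on sketching.
It also shows that the logarithmic term in the original sample size condition can be deleted, with no increase in the remaining constant.
\end{abstract}

\section{Introduction}

The TR decomposition represents an $N$-way tensor by a cycle of $N$ small cores.
Alternating least squares (ALS) fits these cores one at a time, and each update is a very tall least squares problem \citep{zhao2016}.
\citet{malik2021} keep only $J$ of its rows, drawn from a product of the leverage score distributions of the other cores.
Their main theorem gives a value of $J$, depending on the TR ranks but not on the tensor dimensions, for which the residual is within a factor $1+\varepsilon$ of optimal with probability $1-\delta$.

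Their proof has six lemmas.
Three of them compare the sampling distribution with the leverage scores of the design matrix.
The other three are adapted from the literature: a reduction of the error bound to two structural conditions, a subspace embedding theorem for the first condition, and a matrix multiplication bound for the second.
The embedding theorem is the deepest ingredient, as it rests on a matrix Chernoff bound.

In this paper we show that this ingredient is unnecessary.
The stated sample size contains a spare factor equal to the number of columns of the design matrix.
That factor is enough to carry out the whole argument in the Frobenius norm, where the failure of the method is detected by a single random variable whose mean is easy to bound.
Our contributions are the following:
\begin{itemize}
\item A complete proof of the theorem, less than a page long, that uses only orthogonal projections, additivity of variance and Markov's inequality.
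\item From the same proof, a somewhat stronger statement: fewer samples suffice, and the factor $1+\varepsilon$ applies to the squared residual.
\end{itemize}

\section{Related Work}

The closest work is that of \citet{malik2021}, to whom the algorithm and the theorem are due.
They observe that the range of the design matrix lies in the range of a Kronecker product of unfolded cores, whose leverage scores factorize.
Our Lemma~\ref{lem:projector} is that observation written with projectors.
\citet{cheng2016} had earlier used products of leverage scores for the CP decomposition.

The analysis through two structural conditions comes from \citet{drineas2011}.
\citet{larsen2022} give a streamlined version with improved constants, which still uses a matrix Chernoff bound.
For the TR decomposition, \citet{malik2022} and \citet{malik2022b} need far fewer samples than \citet{malik2021}.
They sample from different distributions, and they invoke the general leverage score sampling theorem.
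We know of no earlier proof of Malik and Becker's theorem that avoids matrix concentration.

The individual techniques that we use are classical.
Lemma~\ref{lem:variance} is the variance calculation of \citet{drineas2006a}, specialized to our projector.
Bounding the error of a sketched solution through its normal equations and the triangle inequality follows \citet{sarlos2006} and \citet{clarkson2009}; see also Theorem~2.16 of \citet{woodruff2014}.
It is also known that Frobenius norm estimates can replace spectral ones if the sketch size is allowed to be quadratic in the dimension.
See \citet{drineas2006b} for row sampling, and \citet{avron2014} and \citet{diao2018} for TensorSketch.
What we add is that Malik and Becker's sample size already pays for this replacement, and that their theorem, including its constant, then reduces to one expectation.

\section{Preliminaries}

We write $\Xe$, $\bm X$ and $\bm x$ for real tensors, matrices and vectors, and put indices in parentheses, with a colon for a free index.
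The $i$th standard basis vector is $\bm e_i$, the Frobenius norm is $\|\cdot\|_\F$, and the Kronecker product is $\otimes$.
A \emph{projector} always means an orthogonal projector.

\subsection{Tensor Ring Decomposition}

Let $N\ge2$, and let $\Ge^{(j)}\in\Rb^{R_{j-1}\times I_j\times R_j}$, $j=1,\dots,N$, be cores with $R_0=R_N$.
They approximate a data tensor $\Xe\in\Rb^{I_1\times\cdots\times I_N}$ through
\[
\Xe(i_1,\dots,i_N)\approx\sum_{r_1,\dots,r_N}\prod_{j=1}^N\Ge^{(j)}(r_{j-1},i_j,r_j),\qquad r_0=r_N.
\]
The unfolding $\bm G^{(j)}_{(2)}\in\Rb^{I_j\times R_{j-1}R_j}$ is the matrix whose columns are the fibers $\Ge^{(j)}(r_{j-1},:,r_j)$.

Fix the index $n$ of the core being updated.
The other cores are fixed and, as in \citet{malik2021}, nonzero.
We label rows by tuples $i=(i_j)_{j\ne n}$.
All products $\bigotimes_{j\neq n}$ are taken in one fixed order, and the tuples are listed in the matching order.

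\begin{definition}
The \emph{design matrix} $\bm A$ has the $R_{n-1}R_n$ columns
\begin{equation}\label{eq:A}
\bm A\big(:,(r_{n-1},r_n)\big)=\sum\ \bigotimes_{j\ne n}\Ge^{(j)}(r_{j-1},:,r_j),
\end{equation}
where the sum runs over the rank indices other than $r_{n-1}$ and $r_n$.
The \emph{data matrix} $\bm Y$ has entries $\bm Y(i,i_n)=\Xe(i_1,\dots,i_N)$.
\end{definition}

The exact ALS update solves
\[
\OPT=\min_{\bm Z}\|\bm A\bm Z-\bm Y\|_\F,\qquad \bm Z\in\Rb^{R_{n-1}R_n\times I_n}.
\]
In the notation of \citet{malik2021}, our $\bm A$, $\bm Y$ and $\bm Z$ are $\bm G^{\ne n}_{[2]}$, $\bm X_{[n]}^\top$ and $\bm Z_{(2)}^\top$.

\subsection{Leverage Score Sampling}

\begin{definition}\label{def:leverage}
Let the columns of $\bm U$ be an orthonormal basis of $\range(\bm M)$, so that $\bm\Pi=\bm U\bm U^\top$ is the projector onto that range.
The $k$th \emph{leverage score} of $\bm M$ is $\ell_k(\bm M)=\|\bm U(k,:)\|_2^2=\|\bm\Pi\bm e_k\|_2^2$.
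\end{definition}

The scores sum to $\|\bm\Pi\|_\F^2=\rank(\bm M)$.

\begin{definition}
Given a probability distribution $\bm q$ on the row indices, draw $v_1,\dots,v_J$ independently from $\bm q$.
We write $\bm S\sim\mathcal D(J,\bm q)$ for the matrix whose $t$th row is $\bm e_{v_t}^\top/\sqrt{J\bm q(v_t)}$.
\end{definition}

\section{The Sampling Guarantee via Variance}\label{sec:main}

From now on, $\bm q$ is the product distribution that \citet{malik2021} call $\bm q^{\neq n}$:
\begin{equation}\label{eq:q}
\bm q(i)=\frac1D\prod_{j\ne n}\ell_{i_j}\big(\bm G^{(j)}_{(2)}\big),
\qquad
D=\prod_{j\ne n}\rank\big(\bm G^{(j)}_{(2)}\big).
\end{equation}
We also set $d=\rank(\bm A)$.
The first result records all that the probabilistic argument needs to know about tensor rings.

\begin{lemma}\label{lem:projector}
There is a projector $\bm Q$ such that $\bm Q\bm A=\bm A$ and $\|\bm Q\bm e_i\|_2^2=D\,\bm q(i)$ for every $i$.
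\end{lemma}

This leads to the following bound, in which neither $\bm A$ nor $\bm S\bm A$ is required to have full rank.

\begin{theorem}\label{thm:main}
Let $J\ge1$, $\varepsilon>0$ and $\bm S\sim\mathcal D(J,\bm q)$.
With probability at least $1-2D(d+1/\varepsilon)/J$, every minimizer $\tilde{\bm Z}$ of $\|\bm S\bm A\bm Z-\bm S\bm Y\|_\F$ satisfies
\begin{equation}\label{eq:goal}
\|\bm A\tilde{\bm Z}-\bm Y\|_\F^2\le(1+\varepsilon)\,\OPT^2.
\end{equation}
\end{theorem}

Bounding each rank by a number of columns gives the original theorem.

\begin{corollary}[Theorem~7 of \citealp{malik2021}]\label{cor:MB}
Let $\varepsilon,\delta\in(0,1)$ and $\bm S\sim\mathcal D(J,\bm q)$, and let $\tilde{\bm Z}$ minimize $\|\bm S\bm A\bm Z-\bm S\bm Y\|_\F$.
If
\begin{equation}\label{eq:J}
J>\Big(\prod_{j=1}^NR_j^2\Big)\max\Big(\frac{16}{3(\sqrt2-1)^2}\ln\Big(\frac{4R_{n-1}R_n}{\delta}\Big),\ \frac4{\varepsilon\delta}\Big),
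\end{equation}
then $\|\bm A\tilde{\bm Z}-\bm Y\|_\F\le(1+\varepsilon)\,\OPT$ with probability at least $1-\delta$.
\end{corollary}

Section~\ref{sec:proofs} of the supplement proves all three statements.
It never uses the first entry of the maximum in \eqref{eq:J}.

\begin{remark}[Why a variance bound is enough]\label{rem:slack}
Let $\bm P$ be the projector onto $\range(\bm A)$.
Lemma~\ref{lem:projector} gives $\ell_i(\bm A)=\|\bm P\bm Q\bm e_i\|_2^2\le D\,\bm q(i)$.
Hence $\bm q(i)\ge\beta_n\ell_i(\bm A)$, where $\beta_n=1/\prod_{j\ne n}R_{j-1}R_j$.
\citet{malik2021} reach this inequality in the proof of their Lemma~6, and then weaken it to $\bm q(i)\ge\beta_n\ell_i(\bm A)/d$.
Our proof spends the factor $d$ elsewhere: it appears as $\|\bm P\|_\F^2$, the price of using the Frobenius norm in place of the spectral norm.
\end{remark}

\subsection{Complexity Analysis}

Suppose that all TR ranks equal $R$.
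Condition \eqref{eq:J} asks for more than $4R^{2N}/(\varepsilon\delta)$ samples, whereas by Theorem~\ref{thm:main} it is enough that
\[
J\ge\frac2\delta\Big(R^{2N}+\frac{R^{2N-2}}{\varepsilon}\Big).
\]
For $\varepsilon\le R^{-2}$ this saves at least a factor $R^2$.

We do not claim that this is the smallest sample size available.
If $\bm A$ has full column rank, the bound $\ell_i(\bm A)\le D\,\bm q(i)$ can be inserted into Theorem~3.12 of \citet{larsen2022}.
This gives $D\max\big(C\ln(2d/\delta),\,4/(\varepsilon\delta)\big)$ samples with $C\approx20.91$, which is fewer when $d$ is large enough relative to $1/\varepsilon$.
That route uses the matrix Chernoff bound, and Corollary~\ref{cor:MB} has no need of the gain.

\section{Conclusion}

We have derived the main theorem of \citet{malik2021}, under a weaker sample size condition, from one variance bound and Markov's inequality.
The ring structure is used only to count ranks and to write each column of the design matrix as a sum of Kronecker products of core fibers.
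The proof of Theorem~\ref{thm:main} therefore applies unchanged to any design matrix built in this way from the columns of given factors, including the Khatri--Rao products of the CP decomposition.

\begin{thebibliography}{99}

\bibitem[Avron et~al.(2014)]{avron2014}
H.~Avron, H.~L. Nguyen and D.~P. Woodruff.
Subspace embeddings for the polynomial kernel.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Cheng et~al.(2016)]{cheng2016}
D.~Cheng, R.~Peng, Y.~Liu and I.~Perros.
SPALS: Fast alternating least squares via implicit leverage scores sampling.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Clarkson and Woodruff(2009)]{clarkson2009}
K.~L. Clarkson and D.~P. Woodruff.
Numerical linear algebra in the streaming model.
In \emph{STOC}, 2009.

\bibitem[Diao et~al.(2018)]{diao2018}
H.~Diao, Z.~Song, W.~Sun and D.~P. Woodruff.
Sketching for Kronecker product regression and P-splines.
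In \emph{AISTATS}, 2018. arXiv:1712.09473.

\bibitem[Drineas et~al.(2006a)]{drineas2006a}
P.~Drineas, R.~Kannan and M.~W. Mahoney.
Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication.
\emph{SIAM Journal on Computing}, 36(1):132--157, 2006.

\bibitem[Drineas et~al.(2006b)]{drineas2006b}
P.~Drineas, M.~W. Mahoney and S.~Muthukrishnan.
Sampling algorithms for $\ell_2$ regression and applications.
In \emph{SODA}, 2006.

\bibitem[Drineas et~al.(2011)]{drineas2011}
P.~Drineas, M.~W. Mahoney, S.~Muthukrishnan and T.~Sarl\'os.
Faster least squares approximation.
\emph{Numerische Mathematik}, 117(2):219--249, 2011.

\bibitem[Larsen and Kolda(2022)]{larsen2022}
B.~W. Larsen and T.~G. Kolda.
Revisiting approximate leverage score sketching for matrix least squares.
arXiv:2201.10638, first posted 2022; the revised version is cited.

\bibitem[Malik(2022)]{malik2022}
O.~A. Malik.
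More efficient sampling for tensor decomposition with worst-case guarantees.
In \emph{ICML}, 2022. arXiv:2110.07631.

\bibitem[Malik and Becker(2021)]{malik2021}
O.~A. Malik and S.~Becker.
A sampling-based method for tensor ring decomposition.
In \emph{ICML}, 2021. arXiv:2010.08581.

\bibitem[Malik et~al.(2022)]{malik2022b}
O.~A. Malik, V.~Bharadwaj and R.~Murray.
Sampling-based decomposition algorithms for arbitrary tensor networks.
arXiv:2210.03828, 2022.

\bibitem[Sarl\'os(2006)]{sarlos2006}
T.~Sarl\'os.
Improved approximation algorithms for large matrices via random projections.
In \emph{FOCS}, 2006.

\bibitem[Woodruff(2014)]{woodruff2014}
D.~P. Woodruff.
Sketching as a tool for numerical linear algebra.
\emph{Foundations and Trends in Theoretical Computer Science}, 10(1--2):1--157, 2014.

\bibitem[Zhao et~al.(2016)]{zhao2016}
Q.~Zhao, G.~Zhou, S.~Xie, L.~Zhang and A.~Cichocki.
Tensor ring decomposition.
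arXiv:1606.05535, 2016.

\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Missing Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:projector}]
Let $\bm Q_j$ be the projector onto $\range(\bm G^{(j)}_{(2)})$.
Then $\bm Q=\bigotimes_{j\ne n}\bm Q_j$ is a projector.
Since $\bm Q_j$ fixes each fiber $\Ge^{(j)}(r_{j-1},:,r_j)$, the matrix $\bm Q$ fixes each term in \eqref{eq:A}, so $\bm Q\bm A=\bm A$.
By Definition~\ref{def:leverage} and \eqref{eq:q}, $\|\bm Q\bm e_i\|_2^2=\prod_{j\ne n}\|\bm Q_j\bm e_{i_j}\|_2^2=D\,\bm q(i)$.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $\bm T=\bm Q(\bm I-\bm S^\top\bm S)$, where $\bm S\sim\mathcal D(J,\bm q)$.
Every fixed matrix $\bm M$ with as many rows as $\bm A$ satisfies $\Eb\|\bm T\bm M\|_\F^2\le (D/J)\|\bm M\|_\F^2$.
\end{lemma}

\begin{proof}
The matrix $\bm Q\bm S^\top\bm S\bm M$ is the average of $J$ independent copies of $\bm C=\bm Q\bm e_v\bm e_v^\top\bm M/\bm q(v)$, where $v\sim\bm q$.
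By Lemma~\ref{lem:projector}, $\bm Q\bm e_i=\bm 0$ whenever $\bm q(i)=0$, so $\Eb\,\bm C=\bm Q\bm M$.
Adding variances entry by entry gives
\[
\Eb\|\bm T\bm M\|_\F^2
\le\frac1J\,\Eb\|\bm C\|_\F^2
=\frac1J\sum_{i:\,\bm q(i)>0}\frac{\|\bm Q\bm e_i\|_2^2}{\bm q(i)}\,\|\bm M(i,:)\|_2^2
\le\frac DJ\|\bm M\|_\F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bm P$ be the projector onto $\range(\bm A)$.
From $\bm Q\bm A=\bm A$ we get $\bm Q\bm P=\bm P$ and, by transposing, $\bm P\bm Q=\bm P$.
Write the optimal residual as $(\bm I-\bm P)\bm Y=\OPT\cdot\bm B$ with $\|\bm B\|_\F\le1$, taking $\bm B=\bm 0$ if $\OPT=0$.
Neither $\bm P$ nor $\bm B$ depends on $\bm S$.

For a minimizer $\tilde{\bm Z}$ of the sampled problem, put $\bm E=\bm Y-\bm A\tilde{\bm Z}$ and $\bm W=\bm P\bm E$.
Then
\[
\bm E=\bm P\bm W+\OPT\cdot\bm B,
\qquad
\|\bm E\|_\F^2=\|\bm W\|_\F^2+\OPT^2.
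\]
The normal equations $\bm A^\top\bm S^\top\bm S\bm E=\bm 0$ say that $\bm P\bm S^\top\bm S\bm E=\bm 0$.
Thus $\bm W=\bm P(\bm I-\bm S^\top\bm S)\bm E=\bm P\bm T\bm E$, and so
\begin{equation}\label{eq:self}
\|\bm W\|_\F\le\|\bm T\bm E\|_\F\le\|\bm T\bm P\|_\F\,\|\bm W\|_\F+\|\bm T\bm B\|_\F\,\OPT.
\end{equation}
If $\tilde{\bm Z}$ violates \eqref{eq:goal}, then $\|\bm W\|_\F>\sqrt\varepsilon\,\OPT\ge0$.
Dividing \eqref{eq:self} by $\|\bm W\|_\F$ and squaring then gives
\[
1\le\Big(\|\bm T\bm P\|_\F+\frac{\|\bm T\bm B\|_\F}{\sqrt\varepsilon}\Big)^2
\le2\|\bm T\bm P\|_\F^2+\frac2\varepsilon\|\bm T\bm B\|_\F^2.
\]
The right-hand side does not involve $\tilde{\bm Z}$.
By Lemma~\ref{lem:variance} and $\|\bm P\|_\F^2=d$, its expectation is at most $2D(d+1/\varepsilon)/J$.
By Markov's inequality, the same number bounds the probability that some minimizer violates \eqref{eq:goal}.
\end{proof}

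\begin{proof}[Proof of Corollary~\ref{cor:MB}]
Since $d\le R_{n-1}R_n$, $D\le\prod_{j\ne n}R_{j-1}R_j$ and $\varepsilon<1$, condition \eqref{eq:J} gives
\[
\frac{2D}{J}\Big(d+\frac1\varepsilon\Big)
\le\frac{4D\,R_{n-1}R_n}{\varepsilon J}
\le\frac4{\varepsilon J}\prod_{j=1}^NR_j^2<\delta.
\]
The claim follows from Theorem~\ref{thm:main} and $\sqrt{1+\varepsilon}\le1+\varepsilon$.
\end{proof}

\end{document}
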